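# MINIMAX ESTIMATION OF THE EXPECTED $L_1$-ERROR OF A HISTOGRAM

Claude

*Autonomous unpublished manuscript*

**Summary.** For a continuously differentiable density $f$ and bin width $c_0n^{-1/3}$, the $L_1$ error of the histogram is asymptotically normal about its mean, on the scale $n^{-1/2}$. We determine how accurately this mean can be estimated, for densities on $[0,1]$ in a sufficiently large Hölder ball of known order $s\le2$. Uniform accuracy $o(n^{-1/2})$ is possible if and only if $s>3/2$. For densities bounded below by $1/2$, with bins that divide $[0,1]$ exactly, the minimax error for $1<s\le3/2$ has exact order $n^{-\rho(s)}$, where

$$\rho(s)=\min_{m=1,2,\dots}\left(\frac{sm^2}{(2s+1)m-1}-\frac{m-1}{3}\right).$$

This exponent equals $1/2$ for $s\ge5/4$ and changes its form infinitely often as $s\downarrow1$. At $s=1$ the minimax exponent jumps from $1/3$ to $4/9$. For densities that are smooth on the whole line and may vanish, the exponent is $s/3$ for $1\le s\le3/2$.

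*AMS subject classifications:* Primary 62G07, Secondary 62C20, 62G20.

*Key words:* Histogram estimate, $L_1$ error, loss estimation, minimax lower bound, integral functional.

## I. INTRODUCTION

A limit law for the error of an estimate gives a usable statement of accuracy only if its centering is known well enough. This paper shows when the data can supply that centering for the $L_1$ error of a histogram, and how large the shortfall is when they cannot.

Let $X_1,\dots,X_n$ be independent observations with density $f$. Divide $\mathbb R$ into the cells $[jh,(j+1)h)$, $j\in\mathbb Z$, where

$$h=h_n\sim c_0n^{-1/3},\qquad c_0>0 .$$

This is the best order of bin width for smooth densities (Devroye and Györfi 1985). On a cell $A$, the histogram $f_n$ equals $\#\{i:X_i\in A\}/(nh)$. Put

$$J_n=\|f_n-f\|=\int|f_n-f|,\qquad R_n(f)=\mathrm E_fJ_n .$$

For every $f$ we have (Devroye 1991)

$$\operatorname{Var}J_n\le 1/n. \tag{1}$$

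Berlinet, Devroye and Györfi (1995) proved that if $f$ is continuously differentiable on $\mathbb R$ and $h=c_0n^{-1/3}$, then

$$\sqrt n\,(J_n-R_n(f))\xrightarrow{\mathscr L}\mathcal N(0,V_f),\qquad 0<V_f\le1-2/\pi . \tag{2}$$

They concluded that the mean tells almost everything about the error. Related limit laws are due to Csörgő and Horváth (1988), Beirlant, Györfi and Lugosi (1994), and Giné, Mason and Zaitsev (2003); see also Berlinet (1999). In all of them the centering depends on $f$.

We ask whether $R_n(f)$ in (2) can be replaced by a statistic. Under the hypothesis of (2) it cannot. For every sequence of statistics and every $\varepsilon>0$, there is one compactly supported, continuously differentiable density for which the statistics miss $J_n$ by $n^{-1/3-\varepsilon}$, with probability at least $1/4$, for infinitely many $n$. For compactly supported densities of Hölder order above $3/2$, the replacement is possible. We find the minimax exponents below this threshold. Minimax estimation of a loss has been studied in high-dimensional regression by Cai and Guo (2018), but we know of no earlier rates for the present problem.

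The closest results concern fixed integral functionals, which show two kinds of behavior. For $\int\varphi(f)$ with $\varphi$ smooth, the quadratic Taylor term decides the rate. The exponent is $\min(1/2,\,4s/(4s+1))$, with a single change of form at $s=1/4$ (Bickel and Ritov 1988, Birgé and Massart 1995, Kerkyacharian and Picard 1996, Laurent 1996). The $L_1$ norm of a signal in white noise, on the other hand, can be estimated only logarithmically better than the signal itself (Lepski, Nemirovski and Spokoiny 1999, Han, Jiao and Mukherjee 2020).

The functional $R_n$ is of neither kind. It is essentially an $L_1$ norm in which the corner of the absolute value has been rounded on the scale $\sqrt{f/(nh)}$. Where $f$ is bounded below, the $m$th derivative of the integrand is of order $h^{1-m}$. As a result, every Taylor term is the decisive one on some interval of values of $s$. Where $f$ is small, the corner is sharper and the rate is slower.

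Our lower bounds use priors with matching moments, an idea taken from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The perturbation sizes in Lemma 4 are those that the former authors found for $L_m$ norms with $m$ even. Our upper bounds use an expansion about a pilot estimate, as in Birgé and Massart (1995) and Laurent (1996). Each power is estimated at several resolutions, as in Kerkyacharian and Picard (1996) and Tchetgen, Li, Robins and van der Vaart (2008). Here each power has to be estimated at its own optimal rate, and for $s=1$ the number of powers has to grow with $n$.

## II. MAIN RESULTS

Let $[g]_\alpha=\sup_{x\ne y}|g(x)-g(y)|/|x-y|^\alpha$. Put $|g|_s=\sup|g|+[g]_s$ for $0<s\le1$, and $|g|_s=\sup|g|+\sup|g'|+[g']_{s-1}$ for $1<s\le2$. We consider two classes of densities vanishing outside $[0,1)$.

- $\mathscr F_s$ consists of those with $|f|_s\le L$ on $\mathbb R$. For $s>1$ they are continuously differentiable, as (2) requires.
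- $\mathscr G_s$ consists of those with $f\ge1/2$ and $|f|_s\le L$ on $[0,1)$. For this class we always take $1/h$ to be an integer, so that the jumps at $0$ and $1$ fall between cells.

The radius $L$ is fixed and large in the following sense. Choose a $C^\infty$ density $f_*$ supported in $[0,1]$, and nondegenerate compact intervals $U_0,U_1,U_2\subset(0,1)$, such that $f_*$ is zero on $U_0$, is a positive constant on $U_1$, and is affine with positive slope on $U_2$, with $\max_{U_2}f_*\le2\min_{U_2}f_*$. We assume throughout that $L>|f_*|_s$.

The minimax error on a class $\mathscr C$ is

$$\mathcal E_n(\mathscr C)=\inf_T\ \sup_{f\in\mathscr C}\mathrm E_f|T-R_n(f)|,$$

where $T$ ranges over all statistics of $X_1,\dots,X_n$. By (1), replacing $R_n(f)$ by $J_n$ changes this quantity by at most $n^{-1/2}$. Hence every rate below with exponent less than $1/2$ is also the minimax rate for estimating the realized error.

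Write $q=2s+1$ and, for integers $m\ge1$,

$$\rho_m(s)=\frac{sm^2}{qm-1}-\frac{m-1}3,\qquad \rho(s)=\inf_{m\ge1}\rho_m(s).$$

**Theorem 1.** *With $h$ and $L$ as above, and $1/h$ an integer,*

- (a) $\mathcal E_n(\mathscr G_s)=n^{-s/(2s+1)+o(1)}$ *for* $0<s<1$;
- (b) $\mathcal E_n(\mathscr G_1)=n^{-4/9+o(1)}$;
- (c) $\mathcal E_n(\mathscr G_s)\asymp n^{-\rho(s)}$ *for* $1<s\le3/2$;
- (d) $\mathcal E_n(\mathscr G_s)=o(n^{-1/2})$ *for* $3/2<s\le2$.

By Lemma 1, each $\rho_m$ is the minimum on an interval of positive length. The first three are as follows.

| Range of $s$ | $\rho(s)$ |
|---|---|
| $[5/4,\ 3/2]$ | $1/2$ |
| $[1.072\ldots,\ 5/4]$ | $4s/(4s+1)-1/3$ |
| $[1.033\ldots,\ 1.072\ldots]$ | $9s/(6s+2)-2/3$ |

The exponent tends to $4/9$ as $s\downarrow1$ and to $1/3$ as $s\uparrow1$.

**Theorem 2.** *With $h$ and $L$ as above,*

- (a) $\mathcal E_n(\mathscr F_s)=n^{-s/(2s+1)+o(1)}$ *for* $0<s<1$;
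- (b) $\mathcal E_n(\mathscr F_s)=n^{-s/3+o(1)}$ *and* $\liminf\sqrt n\,\mathcal E_n(\mathscr F_s)>0$ *for* $1\le s\le3/2$;
- (c) $\mathcal E_n(\mathscr F_s)=o(n^{-1/2})$ *for* $3/2<s\le2$.

By (c) and Slutsky's lemma, (2) holds on $\mathscr F_s$, $s>3/2$, with a statistic in place of $R_n(f)$. Below $3/2$ this fails even if no uniformity in $f$ is required. The next result is an individual lower bound, in the spirit of Devroye (1983).

**Theorem 3.** *Let $1<s<3/2$ and $\lambda>s/3$. For every sequence of statistics $T_n$ there is an $f\in\mathscr F_s$ such that*

$$\mathrm P_f\{|T_n-J_n|\ge n^{-\lambda}\}\ge1/4\quad\text{for infinitely many } n.$$

*In particular, taking $\lambda<1/2$, the sequence $\sqrt n(J_n-T_n)$ is not tight.*

**Corollary.** *Consider intervals $T_n\pm Cn^{-1/2}$, with $C$ constant, that contain $J_n$ with probability at least $3/4$, uniformly over a class and for all large $n$. For $0<s\le2$, they exist on $\mathscr G_s$ if and only if $s\ge5/4$. They exist on $\mathscr F_s$ if $s>3/2$, and do not if $s<3/2$.*

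Our estimators use the value of $s$. We do not determine the factors $n^{o(1)}$, nor the case of $\mathscr F_{3/2}$ in the Corollary.

## III. LEMMAS AND PROOFS

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line and do not depend on $n$ or $f$. For a random variable $Y$ we write $\|Y\|_p=(\mathrm E|Y|^p)^{1/p}$.

**Lemma 1.** *For $s\ge1$,*

$$\frac12-\rho_m(s)=\frac{(m-1)(1-2m(s-1))}{6(qm-1)}. \tag{3}$$

*There are numbers $s_0=3/2>s_1=5/4>s_2>\cdots$ tending to $1$ such that $\rho=\rho_m$ on $[s_m,s_{m-1}]$. Also $\rho_m(1)\downarrow4/9$ as $m\to\infty$, and $\rho(s)\to4/9$ as $s\downarrow1$.*

*Proof.* Direct calculation gives (3) and

$$\rho_{m+1}(s)-\rho_m(s)=\frac sq\left(\frac{s-1}{3s}-\frac1{(qm-1)(qm+q-1)}\right).$$

Thus $\rho_{m+1}\ge\rho_m$ if and only if $(1-1/s)(qm-1)(qm+q-1)\ge3$. For $s>1$ the left side is strictly increasing and unbounded in each of $s$ and $m$, and it vanishes at $s=1$. Take $s_m$, $m\ge1$, to be the point of equality. Finally, $\rho_m(1)=(4m-1)/(9m-3)$, and each $\rho_m$ is continuous and nondecreasing in $s$. ∎

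Let $I$ be the union of the cells that meet $[0,1)$. Integrals in $x$ are over $I$ unless stated otherwise. Write $x_A$ for the center of an interval $A$. For a function $g$, let $\bar g$ be its average on each cell, and let $Qg=g-\bar g$. With $N$ standard normal, put

$$\sigma(x)=\sqrt{\bar f(x)/(nh)},\qquad \psi(z)=\mathrm E|z+N|,\qquad \Psi(u,\sigma)=\mathrm E|u+\sigma N| .$$

The function $\Psi$ is $1$-Lipschitz in each argument, and $\Psi(u,\sigma)=\sigma\psi(u/\sigma)$ for $\sigma>0$. The function $\psi''$ is twice the normal density. Differentiating under the integral gives $\psi^{(m)}(z)=\mathrm E\{\operatorname{sign}(z+N)H_{m-1}(N)\}$, where $H_j$ is the Hermite polynomial with $\mathrm EH_j(N)^2=j!$. Hence

$$|\psi^{(m)}|\le\sqrt{(m-1)!}\qquad(m\ge1). \tag{4}$$

**Lemma 2.** *If $f\le L$ and $f$ vanishes outside $[0,1)$, then*

$$\Big|R_n(f)-\int\Psi(Qf,\sigma)\Big|\le Cn^{-2/3}.$$

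*Proof.* We use the mean central limit theorem (see Goldstein 2007): if $Y_i$ are i.i.d. and centered with variance $v>0$, and $H$ is $1$-Lipschitz, then

$$\Big|\mathrm EH\Big(\sum_{i\le n}Y_i\Big)-\mathrm EH(\sqrt{nv}\,N)\Big|\le C\,\mathrm E|Y_1|^3/v,$$

with an absolute constant $C$.

If $x$ lies in a cell of probability $p$, then $f_n(x)-f(x)=(Y-np)/(nh)-Qf(x)$, where $Y$ is binomial $(n,p)$. Replacing $Y-np$ by $\sqrt{np(1-p)}\,N$ therefore changes $\mathrm E|f_n(x)-f(x)|$ by at most $C/(nh)$. Since $p\le Lh$, we also have $\sqrt{np}-\sqrt{np(1-p)}\le\sqrt{np^3}\le C$. Now integrate over $I$. ∎

We turn to the lower bounds. Fix a $C^\infty$ function $\chi$ supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. Put

$$g(t)=\chi(3t-2)-\tfrac12\chi(3t/2).$$

Then $|g|\le1$, and $\int g^m=\frac13\big(1+2(-\frac12)^m\big)\int\chi^m$ is zero for $m=1$ and positive for $m\ge2$. For an interval $B$, let $g_B$ and $\chi_B$ be these functions carried to $B$ by the increasing affine map from $[0,1]$.

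Let $\mathscr B$ be a family of disjoint subintervals of $[0,1)$ of length $b$, each contained in one cell. Let $f_0$ be a density with $\tau\le f_0\le2\tau$ on these intervals, and let $0<a\le\tau/2$. Define the densities

$$f_\theta=f_0+a\sum_{B\in\mathscr B}\theta_Bg_B,\qquad\theta\in[-1,1]^{\mathscr B}.$$

The $j$th derivative of $f_\theta-f_0$ is bounded by $Cab^{-j}$ for $j=0,1,2$, so

$$|f_\theta-f_0|_s\le Cab^{-s}. \tag{5}$$

Fix $m\ge1$. Let $\nu_0$ and $\nu_1$ have densities $1/2$ and $(1+P_m)/2$ on $[-1,1]$, where $P_m$ is the Legendre polynomial. The numbers $d_j=\int t^j\,d(\nu_1-\nu_0)$ satisfy $d_j=0$ for $j<m$, $d_m>0$, and $|d_j|\le1$. Let $e_i$ be the mean of $R_n(f_\theta)$ when the $\theta_B$ are i.i.d. with law $\nu_i$.

**Lemma 3.** *Put $\Lambda=nba^2/\tau$, and let $\Delta>0$. Suppose that*

$$\Lambda^m\le e^{-10}b/8,\qquad |e_1-e_0|\ge4\Delta,\qquad 24a^2b\le\Delta^2 .$$

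*Then for every statistic $T$ there is a $\theta$ with $\mathrm P_{f_\theta}\{|T-R_n(f_\theta)|\ge\Delta\}\ge1/3$.*

*Proof.* We first compare the two mixture laws of the sample. Label each observation by the interval of $\mathscr B$ that contains it, if there is one. The joint law of the labels and of the observations outside these intervals does not depend on $\theta$. Under either mixture, the groups of observations in different intervals are independent given the labels.

Suppose that $B$ contains $k$ observations. Take as reference measure the $k$-fold product of $f_0$ conditioned on $B$. Under mixture $i$, the group has density

$$\ell_i=\int\prod_{j=1}^k(1+tw(x_j))\,\nu_i(dt),\qquad w=ag_B/f_0 .$$

Under the reference measure the $w(x_j)$ are independent and centered, and $|w|\le\epsilon:=a/\tau\le1/2$. Expanding the product into orthogonal terms, we get

$$\mathrm E(\ell_1-\ell_0)^2\le\sum_{j\ge m}\binom kj\epsilon^{2j}\le\binom km\epsilon^{2m}e^{k\epsilon^2}.$$

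The law $\nu_0$ is centered, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Jensen's inequality thus gives $\ell_0\ge e^{-k\epsilon^2}$. So the chi-square divergence of $\ell_1$ from $\ell_0$, and with it the Kullback divergence, is at most $\binom km\epsilon^{2m}z^k$, where $z=e^{2\epsilon^2}\le1+3\epsilon^2\le2$.

Now $k$ is binomial $(n,p)$ with $np\epsilon^2\le2\Lambda$, and

$$\mathrm E\binom kmz^k=\binom nm(pz)^m(1-p+pz)^{n-m}\le\frac{(npz)^m}{m!}e^{np(z-1)} .$$

There are at most $1/b$ intervals, and $\Lambda\le1$. By the chain rule, the Kullback divergence between the mixtures is at most

$$\frac{(4\Lambda)^me^{6\Lambda}}{b\,m!}\le\frac{e^{10}\Lambda^m}b\le\frac18 .$$

By Pinsker's inequality their total variation distance is at most $1/4$. The events $\{|T-e_i|<2\Delta\}$, $i=0,1$, are disjoint. Hence, for some $i$, the event $\{|T-e_i|\ge2\Delta\}$ has probability at least $3/8$ under mixture $i$.

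The cell probabilities do not depend on $\theta$, so neither does the law of $f_n$. Thus $R_n(f_\theta)-R_n(f_0)$ is a sum of functions of the separate $\theta_B$, each bounded by $ab$. Its variance under either prior is at most $a^2b$. By Chebyshev's inequality, $|R_n(f_\theta)-e_i|>\Delta$ has prior probability at most $1/24$. Since $3/8-1/24=1/3$, the lemma follows. ∎

Call a sequence $\Delta_n$ *unattainable* on $\mathscr C$ if, for all large $n$ and every $T$, some $f\in\mathscr C$ satisfies $\mathrm P_f\{|T-R_n(f)|\ge\Delta_n\}\ge1/3$. In that case $\mathcal E_n(\mathscr C)\ge\Delta_n/3$.

The next lemma uses perturbations much smaller than $\sigma$. The one after it uses perturbations much larger than $\sigma$.

**Lemma 4.** *Let $1\le s\le3/2$ and $m\ge1$. For some $c>0$, the sequence $cn^{-\rho_m(s)}$ is unattainable on both $\mathscr F_s$ and $\mathscr G_s$.*

*Proof.* If $2m(s-1)\ge1$, then $\rho_m\ge\rho_1$ by (3). It is therefore enough to treat $m=1$, and $m\ge2$ with $2m(s-1)<1$. In both cases $\rho_m\le1/2$.

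Take $f_0=f_*$ for $\mathscr F_s$, and $f_0=(1+f_*)/2$ on $[0,1)$ for $\mathscr G_s$. Then $|f_0|_s<L$. Put $\tau=\min_{U_2}f_0$; in the second case $\tau>1/2$. We use only cells $A\subset U_2$. On such a cell $\sigma\asymp h$, and

$$z(x):=Qf_0(x)/\sigma(x)=\lambda_A(x-x_A)/h,\qquad c\le\lambda_A\le C.$$

We have $\bar f_\theta=\bar f_0$ and $Qf_\theta=Qf_0+a\sum\theta_Bg_B$. Lemma 2, Taylor's formula and (4) give

$$e_1-e_0=\frac{d_ma^m}{m!}\sum_{B}\int_B\sigma^{1-m}\psi^{(m)}(z)\,g_B^m+O\big(a^{m+1}h^{-m}+n^{-2/3}\big). \tag{6}$$

Let $\gamma>0$ be a small constant.

*The case $m=1$.* Let $\mathscr B$ consist of the cells in $U_2$, so that $b=h$, and take $a=\gamma n^{-1/2}$. The function $G(t)=\int_0^tg$ is nonpositive, is not identically zero, and vanishes at $0$ and $1$. Integration by parts gives

$$\int_A\psi'(z)g_A=-h\lambda_A\int_0^1\psi''\big(\lambda_A(t-\tfrac12)\big)G(t)\,dt\ge ch .$$

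So (6) yields $|e_1-e_0|\ge cn^{-1/2}$. Moreover $\Lambda=\gamma^2b/\tau$, and $ab^{-s}\le C\gamma$ because $s\le3/2$.

*The case $m\ge2$.* Take $b=n^{-m/(qm-1)}$ and $a=\gamma b^s$. The condition $2m(s-1)<1$ gives $b=o(h)$, hence $a=o(h)$. Also $\Lambda^m=(\gamma^2/\tau)^mb$.

The function $\psi^{(m)}$ is analytic and not identically zero, so it has no zero in some interval $(0,z_0]$. Choose $t_0\in(0,1/4)$ so small that $2t_0\lambda_A\le z_0$ for all $A$ and $n$. Fill each interval $[x_A+t_0h,\,x_A+2t_0h]$ with as many disjoint intervals of length $b$ as possible, and let these form $\mathscr B$. Their total length is at least $c$.

On these intervals $\psi^{(m)}(z)$ has one sign and is bounded away from zero. Its oscillation on each of them is $O(b/h)=o(1)$. Since $\int g^m>0$, (6) yields

$$|e_1-e_0|\ge ca^mh^{1-m}\ge cn^{-\rho_m(s)} .$$

In both cases, choose $\gamma$ so small that the first condition of Lemma 3 holds and that, by (5), all $f_\theta$ belong to the class. Since $a^2b=\tau\Lambda/n=o(1/n)$, Lemma 3 applies with $\Delta=cn^{-\rho_m(s)}$. ∎

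**Lemma 5.**

- (a) *If $0<s<1$ and $\lambda>s/q$, then $n^{-\lambda}$ is unattainable on both $\mathscr F_s$ and $\mathscr G_s$.*
- (b) *Let $1\le s<3/2$ and $\lambda>s/3$. Let $\varphi$ be a $C^\infty$ density supported in $[0,1]$ that vanishes on a nondegenerate interval $U\subset(0,1)$. For any statistics $T_n$ there are $C^\infty$ densities $\varphi_n$, proportional to $\varphi$ outside $U$, such that $|\varphi_n-\varphi|_s\to0$ and, for large $n$,*
$$\mathrm P_{\varphi_n}\{|T_n-R_n(\varphi_n)|\ge3n^{-\lambda}\}\ge1/3 .$$
*In particular, $n^{-\lambda}$ is unattainable on $\mathscr F_s$.*

*Proof.* Suppose that $f_0=\tau$ on a fixed interval, where $f_0$ and $\tau$ may depend on $n$. Suppose also that, for some $\varepsilon>0$,

$$1/n\le b=o(h),\qquad a=o(\tau),\qquad \tau/(nh)=o(a^2),\qquad\Lambda=O(n^{-\varepsilon}). \tag{7}$$

Fill the cells inside the fixed interval with as many disjoint intervals of length $b$ as possible, and let these form $\mathscr B$. Since $|t|$ is not a polynomial, $\int_{-1}^1|t|P_m(t)\,dt\ne0$ for infinitely many $m$. Fix such an $m$ with $m\varepsilon>1$. Then $\Lambda^m=o(b)$.

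For $x\in B\in\mathscr B$,

$$\Big|\mathrm E|f_n(x)-f_\theta(x)|-a|\theta_Bg_B(x)|\Big|\le\mathrm E|f_n(x)-\tau|\le\sqrt{\tau/(nh)}=o(a).$$

Consequently

$$e_1-e_0=\frac a2\,(b\,\#\mathscr B)\,\|g\|\int_{-1}^1|t|P_m(t)\,dt+o(a),$$

and Lemma 3 applies with $\Delta=ca$. It remains to arrange (7).

(a) Take $f_0$ as in Lemma 4 and use the interval $U_1$, so that $\tau$ is constant. Let $b=n^{-1/q}$ and $a=b^sn^{-\varepsilon}$, where $s/q+\varepsilon<\min(\lambda,1/3)$. Then $\Lambda=n^{-2\varepsilon}/\tau$, (7) holds, and $n^{-\lambda}=o(a)$. By (5), all $f_\theta$ belong to the class.

(b) Let $\delta=n^{-\varepsilon}$, where $0<\varepsilon<1/30$ and $s/3+4\varepsilon<\lambda$. Put

$$b=h\delta^2,\qquad a=h^s\delta^4,\qquad\tau=nha^2\delta\asymp h^{2s-2}\delta^9,$$

$$f_0=\Big(1-\tau\int\chi_U\Big)\varphi+\tau\chi_U .$$

Then $f_0=\tau$ on the middle half of $U$. We have $\Lambda=\delta$, $\tau/(nh)=a^2\delta$, and $a/\tau\asymp h^{2-s}\delta^{-5}\to0$. So (7) holds, and $n^{-\lambda}=o(a)$. By (5),

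$$|f_\theta-\varphi|_s\le C(\tau+\delta^{4-2s})\to0$$

uniformly in $\theta$. Let $\varphi_n$ be the density $f_\theta$ given by Lemma 3. For the last assertion, take $\varphi=f_*$ and $U=U_0$. ∎

We now construct the estimators. The first $n_0=\lfloor n/2\rfloor$ observations form the *pilot sample*. On a cell containing $Y$ pilot observations, put $\hat\sigma=\sqrt Y/(h\sqrt{nn_0})$.

**Lemma 6.** *For every $x$ and every $\eta>0$,*

$$\mathrm E|\hat\sigma(x)-\sigma(x)|\le Cn^{-2/3},\qquad\mathrm P\{\hat\sigma(x)\le\sigma(x)-\eta\}\le e^{-c(nh\eta)^2}.$$

*Proof.* Put $y=\mathrm EY$; we may assume that $y>0$. Then $\hat\sigma-\sigma=(\sqrt Y-\sqrt y)/(h\sqrt{nn_0})$, and $\mathrm E(\sqrt Y-\sqrt y)^2\le\operatorname{Var}Y/y\le1$. If $\sqrt Y\le\sqrt y-t$ with $t>0$, then $Y\le y-t\sqrt y$. By Chernoff's bound, this has probability at most $e^{-t^2/2}$. ∎

Given functions $\tilde u$ and $\tilde\sigma>0$ computed from the pilot sample, put $w_m=\partial_u^m\Psi(\tilde u,\tilde\sigma)/m!$. By (4), for $m,M\ge1$ and any $u$,

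$$|w_m|\le\frac{\tilde\sigma^{1-m}}{\sqrt{m!}},\qquad\Big|\Psi(u,\tilde\sigma)-\sum_{m=0}^Mw_m(u-\tilde u)^m\Big|\le\frac{|u-\tilde u|^{M+1}}{\tilde\sigma^M\sqrt{(M+1)!}} . \tag{8}$$

The term $\int w_0$ is a statistic. To estimate the term of order $m$, we take $m$ disjoint blocks of $\lfloor n/(2m)\rfloor$ observations outside the pilot sample. The same observations may be used again for other values of $m$.

For a kernel $K$, write $Kf(x)=\int K(x,y)f(y)\,dy$. Let $\hat K^{(i)}(x)$ be the average of $K(x,X_j)$ over block $i$, and let $\hat K^{(0)}(x)$ be its average over the pilot sample. We shall use the moment form of Bernstein's inequality: if $\bar Y$ is the mean of $k$ i.i.d. variables that are bounded by $V$ and have variance at most $v$, then

$$\|\bar Y-\mathrm E\bar Y\|_p\le C_p\big(\sqrt{v/k}+V/k\big). \tag{9}$$

**Lemma 7.** *Let $w,\mu_1,\dots,\mu_m$ be random functions on $I$. Let $\xi_1,\dots,\xi_m$ be centered random functions, independent of each other and of $(w,\mu_1,\dots,\mu_m)$. Suppose that, for all $i$ and $x$,*

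$$|w|\le W,\quad\|\mu_i(x)\|_{2m}\le\alpha\le\beta_i,\quad\|\xi_i(x)\|_2\le\beta_i,\quad\iint|\mathrm E\,\xi_i(x)\xi_i(y)|\,dx\,dy\le\Gamma^2 .$$

*Then*

$$\mathrm E\Big|\int w\prod_i(\mu_i+\xi_i)-\int w\prod_i\mu_i\Big|\le2^mW\Gamma\,\frac{\beta_1\cdots\beta_m}{\max_i\beta_i}.$$

*Proof.* Assume that $\beta_1$ is the largest of the $\beta_i$. The difference is the sum, over nonempty $S\subset\{1,\dots,m\}$, of

$$Z_S=\int w\prod_{i\in S}\xi_i\prod_{i\notin S}\mu_i .$$

By independence,

$$\mathrm EZ_S^2=\iint\mathrm E\Big\{w(x)w(y)\prod_{i\notin S}\mu_i(x)\mu_i(y)\Big\}\prod_{i\in S}\mathrm E\{\xi_i(x)\xi_i(y)\}\,dx\,dy .$$

Bound the first expectation by Hölder's inequality. Integrate the covariance with index $j=\min S$, and bound the other covariances by $\beta_i^2$. This gives

$$\mathrm EZ_S^2\le W^2\Gamma^2\alpha^{2(m-\#S)}\prod_{i\in S\setminus\{j\}}\beta_i^2\le W^2\Gamma^2\beta_2^2\cdots\beta_m^2 .$$

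Sum the square roots over $S$. ∎

For $\mathbf l=(l_1,\dots,l_m)\in\{0,1,\dots\}^m$, write $|\mathbf l|=\sum l_i$ and $l^*=\max l_i$.

**Lemma 8.** *For $\kappa\ge1$ and $m\ge2$, put*

$$S_m=\sum_{\mathbf l}\min\big(2^{-s|\mathbf l|},\ \kappa^{-1/2}2^{(|\mathbf l|-l^*)/2}\big).$$

- (a) *$S_m\le C_{m,s}\,\kappa^{-sm/(qm-1)}$.*
- (b) *If $s=1$ and $0<\varepsilon<2/3$, then $S_m\le C_\varepsilon^m\kappa^{-1/3+\varepsilon/2}$, where $C_\varepsilon$ does not depend on $m$.*

*Proof.* (a) Group the indices according to $|\mathbf l|=j$ and $l^*=\lceil j/m\rceil+t$, where $t\ge0$. The nonnegative integers $l^*-l_i$ have sum less than $m(t+1)$. So each group has at most $(m(t+1))^m$ members.

Put $\vartheta=(m-1)/(2m)$ and $y=(\kappa2^t)^{-1/2}$. Each member of a group contributes at most $\min(2^{-sj},y2^{\vartheta j})$. Summing two geometric series, we get

$$\sum_j\min(2^{-sj},y2^{\vartheta j})\le Cy^{s/(s+\vartheta)}=C(\kappa2^t)^{-sm/(qm-1)} .$$

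Multiply by $(m(t+1))^m$ and sum over $t$.

(b) Since $\min(x,y)\le x^{1/3+\varepsilon}y^{2/3-\varepsilon}$, the term with index $\mathbf l$ is at most $\kappa^{-1/3+\varepsilon/2}2^{-3\varepsilon|\mathbf l|/2}$. The sum of these bounds factors over the coordinates. ∎

**Lemma 9.** *We have $\mathcal E_n(\mathscr G_s)\le Cn^{-\rho(s)}$ for $1<s\le3/2$, and $\mathcal E_n(\mathscr G_1)\le n^{-4/9+o(1)}$.*

*Proof.* Here $I=[0,1)$. Put $u=Qf$ and $\tilde\sigma=\max(\hat\sigma,(2nh)^{-1/2})$. Then $\tilde\sigma\ge ch$, and $|\tilde\sigma-\sigma|\le|\hat\sigma-\sigma|$ because $f\ge1/2$. By Lemmas 2 and 6, it is enough to estimate $\int\Psi(u,\tilde\sigma)$.

Let $r=n^{-s/q}$, and choose $\kappa=2^{l_0}$ with $\kappa\le n^{1/q}<2\kappa$. Then $r\asymp\kappa^{-s}\asymp\sqrt{\kappa/n}$.

If $s>1$, then $r/h$ tends to zero as a power of $n$, and we fix $M$ so that $(r/h)^{M+1}=O(1/n)$. Constants may depend on this $M$. If $s=1$, then $r\asymp h$, and we take $M=\lceil\log n/\log\log n\rceil$. In that case the constants below do not depend on $M$ or $m$, and we have $C^M=n^{o(1)}$ and $M!=n^{1+o(1)}$.

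*Decomposition by resolution.* Let $\Pi_l$ be the orthogonal projection of $L_2(I)$ onto the functions that are affine on each dyadic interval of length $2^{-l}$. Its kernel is bounded by $4\cdot2^l$, and vanishes unless both arguments lie in the same such interval. Since $\Pi_l$ reproduces affine functions, $\sup|f-\Pi_lf|\le C2^{-ls}$. Put

$$K_0=Q\Pi_{l_0},\qquad K_l=Q(\Pi_{l_0+l}-\Pi_{l_0+l-1})\quad(l\ge1).$$

Cell averaging is a positive contraction of $L_1$ and of $L_\infty$. The kernels of these operators therefore satisfy

$$|K_l(x,y)|\le C\kappa2^l,\qquad\int|K_l(x,y)|\,dx\le C,\qquad\int|K_l(x,y)|\,dy\le C. \tag{10}$$

Take $\tilde u=\hat K_0^{(0)}$ if $s>1$, and $\tilde u=0$ if $s=1$. Put $\mu_0=K_0f-\tilde u$, and $\mu_l=K_lf$ for $l\ge1$. Then $u-\tilde u=\sum_l\mu_l$, with uniform convergence, and

$$\|\mu_l(x)\|_{2M+2}\le Cr2^{-sl}\qquad(l\ge0). \tag{11}$$

For $l\ge1$ this is the approximation bound. For $l=0$ and $s>1$ it follows from (9) and (10). For $l=0$ and $s=1$ it follows from $|K_0f|\le|Qf|+2\sup|f-\Pi_{l_0}f|\le Ch$.

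By (11), the integrated remainder in (8) has expectation at most

$$C^{M+1}h\,(r/h)^{M+1}\big/\sqrt{(M+1)!}=o(n^{-1/2}).$$

*The linear term.* Since $Q$ is self-adjoint, $\int w_1(u-\tilde u)=\int(Qw_1)f-\int w_1\tilde u$. Estimate the first integral on the right by the average of $Qw_1(X_j)$ outside the pilot sample. As $|Qw_1|\le2$, the expected error is at most $Cn^{-1/2}$.

*The terms with $2\le m\le M$.* We have $\int w_m(u-\tilde u)^m=\sum_{\mathbf l}\Theta_{\mathbf l}$, where $\Theta_{\mathbf l}=\int w_m\prod_i\mu_{l_i}$. By (8), (11) and Hölder's inequality,

$$\mathrm E|\Theta_{\mathbf l}|\le C^mh^{1-m}r^m\,2^{-s|\mathbf l|}. \tag{12}$$

Put $\xi_i=\hat K_{l_i}^{(i)}-K_{l_i}f$. The function $\mu_{l_i}+\xi_i$ is computable from the data: it equals $\hat K^{(i)}_{l_i}$ if $l_i\ge1$, and $\hat K_0^{(i)}-\tilde u$ if $l_i=0$. So

$$\hat\Theta_{\mathbf l}=\int w_m\prod_i(\mu_{l_i}+\xi_i)$$

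is a statistic. We have

$$|\mathrm E\,\xi_i(x)\xi_i(y)|\le\frac{Cm}n\left(\int|K_{l_i}(x,t)K_{l_i}(y,t)|f(t)\,dt+|K_{l_i}f(x)K_{l_i}f(y)|\right).$$

Together with (10) and (11), this shows that Lemma 7 applies with

$$W=\frac{(C/h)^{m-1}}{\sqrt{m!}},\qquad\alpha=Cr,\qquad\beta_i=C\sqrt m\,r2^{l_i/2},\qquad\Gamma=C\sqrt{m/n}.$$

Using $m^m\le e^mm!$ and $n^{-1/2}\asymp r\kappa^{-1/2}$, we obtain

$$\mathrm E|\hat\Theta_{\mathbf l}-\Theta_{\mathbf l}|\le C^mh^{1-m}r^m\,\kappa^{-1/2}2^{(|\mathbf l|-l^*)/2}. \tag{13}$$

Estimate $\Theta_{\mathbf l}$ by $\hat\Theta_{\mathbf l}$ if $\kappa^{-1/2}2^{(|\mathbf l|-l^*)/2}\le2^{-s|\mathbf l|}$, and by $0$ otherwise. The first case occurs for finitely many $\mathbf l$. Let $T$ be the sum of $\int w_0$ and all these estimates, including that of the linear term. By (12) and (13),

$$\mathrm E|T-R_n(f)|\le Cn^{-1/2}+\sum_{m=2}^MC^mh^{1-m}r^mS_m .$$

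If $s>1$, then $M$ is fixed and $\rho(s)\le1/2$. Lemma 8(a) bounds the $m$th summand by

$$Ch^{1-m}r^m\kappa^{-sm/(qm-1)}\asymp n^{-\rho_m(s)}\le n^{-\rho(s)}.$$

If $s=1$, Lemma 8(b) bounds the sum by $n^{o(1)}h\kappa^{-1/3+\varepsilon/2}=n^{-4/9+\varepsilon/6+o(1)}$, for every small $\varepsilon>0$. ∎

The last lemma needs no lower bound on $f$.

**Lemma 10.** *Let $1<s\le2$ and $0<\varepsilon<1/3$. For $\mathscr C=\mathscr F_s$ and for $\mathscr C=\mathscr G_s$,*

$$\mathcal E_n(\mathscr C)\le C\big(n^{-s/3+\varepsilon}+n^{-1/2-\varepsilon/6}\big).$$

*Proof.* Let $b\le1$ be a power of $2$ such that $k:=b/h\asymp n^\varepsilon$. For $x\in I$, let $A$ be the cell containing $x$, and let $B$ be the dyadic interval of length $b$ containing $x$. Put

$$K(x,y)=12b^{-3}(x-x_A)(y-x_B)\mathbf 1_B(y),\qquad u=Kf .$$

By Taylor's formula, both $Qf(x)$ and $u(x)$ are within $Chb^{s-1}$ of $f'(x)(x-x_A)$. Hence $|Qf-u|\le Cn^{-s/3+\varepsilon}$ and $|u|\le Ch$. Put

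$$\eta=n^{-1/2}k^{-1/3},\qquad\omega=\sigma+\eta\le Ch,\qquad\tilde\sigma=\hat\sigma+2\eta,\qquad\tilde u=\hat K^{(0)} .$$

Lemmas 2 and 6 give

$$\mathrm E\Big|R_n(f)-\int\Psi(u,\tilde\sigma)\Big|\le C\big(n^{-s/3+\varepsilon}+\eta+n^{-2/3}\big). \tag{14}$$

Let $\Omega$ be the event that $\tilde\sigma\ge\omega$ throughout $I$. It depends only on the pilot sample. Since $nh\eta\asymp n^{1/6-\varepsilon/3}$, Lemma 6 and a union bound over the cells give $\mathrm P(\Omega^c)=O(1/n)$.

Fix $M$ so that $k^{-2(M+1)/3}=O(1/n)$. Let $\xi$ be $\hat K^{(i)}-u$, for the pilot sample or for a block used at some order $m\le M$. We have $|K|\le3h/b^2$ and $\sup_Bf\le\bar f(x)+Cb$. So (9) gives

$$\|\xi(x)\|_{2M+2}\le C\left(h\sqrt{\frac{\bar f(x)+b}{nb^3}}+\frac h{nb^2}\right)\le C\left(\frac{\sigma(x)}{k^{3/2}}+\frac1{k\sqrt n}\right)\le Ck^{-2/3}\omega(x). \tag{15}$$

If $x$ and $y$ lie in different dyadic intervals, then $K(x,\cdot)K(y,\cdot)=0$, and so $|\mathrm E\,\xi(x)\xi(y)|\le C|u(x)u(y)|/n\le Ch^2/n$. The remaining pairs $(x,y)$ have measure at most $Cb$. Since $hk\le1$, it follows that

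$$\iint\frac{|\mathrm E\,\xi(x)\xi(y)|}{\omega(x)\omega(y)}\,dx\,dy\le C\left(bk^{-4/3}+\frac{h^2}{n\eta^2}\right)\le Chk^{-1/3}. \tag{16}$$

Let $T$ be the point of $[0,2]$ nearest to

$$\int w_0+\sum_{m=1}^M\int w_m\prod_{i=1}^m(\hat K^{(i)}-\tilde u).$$

As $R_n(f)\in[0,2]$, the event $\Omega^c$ contributes $O(1/n)$ to the expected error. On $\Omega$, the remainder in (8) contributes at most $Chk^{-2(M+1)/3}=O(1/n)$, by (15).

For each $m\le M$, apply Lemma 7 with

$$w=\mathbf 1_\Omega w_m\omega^m,\qquad\mu_i=(u-\tilde u)/\omega,\qquad\xi_i=(\hat K^{(i)}-u)/\omega .$$

By (8), (15) and (16), we may take $W=Ch$, $\alpha=\beta_i=C$ and $\Gamma^2=Chk^{-1/3}$. So the expected error of the $m$th term on $\Omega$ is at most $Ch^{3/2}k^{-1/6}\asymp n^{-1/2-\varepsilon/6}$. Together with (14), this proves the lemma. ∎

*Proof of Theorems 1 and 2.* Let $s\le1$, and let $\tilde f$ be the histogram with $\lceil n^{1/q}\rceil$ equal cells on $[0,1)$. On either class, its pointwise bias and standard deviation are $O(n^{-s/q})$. The statistic $T=\|f_n-\tilde f\|$ satisfies $|T-J_n|\le\|\tilde f-f\|$. By (1), we get $\mathcal E_n\le Cn^{-s/q}$. With Lemma 5(a), this proves part (a) of both theorems. It also gives the upper bound on $\mathscr F_1$.

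Parts (b) and (c) of Theorem 1 follow from Lemmas 1, 4 and 9. In Lemma 4, take $m$ arbitrarily large for (b), and take a minimizing $m$ for (c).

In Theorem 2(b), the upper bound for $s>1$ is Lemma 10 with $\varepsilon$ arbitrarily small. The lower bounds follow from Lemma 5(b) for $s<3/2$, and from Lemma 4 with $m=1$ for $s=3/2$.

Theorem 1(d) and Theorem 2(c) follow from Lemma 10 with $\varepsilon<s/3-1/2$. ∎

*Proof of Theorem 3.* We may assume that $\lambda<1/2$. By (1), $\mathrm P_f\{|J_n-R_n(f)|\ge n^{-\lambda}\}\to0$ uniformly in $f$.

Choose disjoint nondegenerate intervals $V_1,V_2,\dots\subset U_0$. Start with $f^{[0]}=f_*$ and $k_0=1$. Suppose that $f^{[i-1]}$ is a $C^\infty$ density supported in $[0,1]$ that vanishes on every $V_j$ with $j\ge i$. Apply Lemma 5(b) with $\varphi=f^{[i-1]}$ and $U=V_i$. We obtain an integer $k_i>k_{i-1}$ and a $C^\infty$ density $f^{[i]}$, vanishing on every $V_j$ with $j>i$, such that

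$$|f^{[i]}-f^{[i-1]}|_s\le2^{-i}\min\Big(L-|f_*|_s,\ \frac1{20k_{i-1}}\Big)$$

and, for $n=k_i$,

$$\mathrm P_{f^{[i]}}\Big\{\big|T_n-\|f_n-f^{[i]}\|\big|\ge2n^{-\lambda}\Big\}\ge\frac3{10}.$$

The $f^{[i]}$ converge in the norm $|\cdot|_s$ to a density $f\in\mathscr F_s$. For $n=k_i$ we have $\|f-f^{[i]}\|\le1/(20n)$. So the laws of the sample under $f$ and $f^{[i]}$ are within $1/40$ in total variation. Moreover, $\|f_n-f\|$ and $\|f_n-f^{[i]}\|$ differ by at most $n^{-\lambda}$. Therefore

$$\mathrm P_f\{|T_n-J_n|\ge n^{-\lambda}\}\ge\frac3{10}-\frac1{40}>\frac14\qquad(n=k_1,k_2,\dots).\qquad∎$$

*Proof of the Corollary.* When $\mathcal E_n=O(n^{-1/2})$, the intervals exist by (1) and Markov's inequality. This covers $\mathscr G_s$ for $s\ge5/4$ and $\mathscr F_s$ for $s>3/2$.

In the cases where nonexistence is asserted, there is an unattainable sequence with $\sqrt n\Delta_n\to\infty$. It is given by Lemma 4 with $m=2$ for $\mathscr G_s$, $1\le s<5/4$, and by Lemma 5 otherwise. By (1), for large $n$ and every $T$, some density in the class then satisfies $\mathrm P_f\{|T-J_n|\ge\Delta_n/2\}\ge3/10$. This rules out coverage $3/4$ with half-length $Cn^{-1/2}$. ∎
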